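\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newcommand{\LD}{\ensuremath{\mathrm{LD}^{\mu\nabla}}}
\newcommand{\DL}{\ensuremath{\Delta\mathcal L}}
\newcommand{\DR}{\ensuremath{\Delta\mathcal R}}
\newcommand{\IL}{\ensuremath{\mu\mathcal L}}
\newcommand{\IR}{\ensuremath{\mu\mathcal R}}
\newcommand{\imp}{\supset}
\newcommand{\df}{\triangleq}
\newcommand{\ind}{\overset{\mu}{=}}
\newcommand{\ret}{\lhd}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\lvl}{\mathrm{lvl}}
\newcommand{\tm}{\mathrm{tm}}
\newcommand{\ty}{\mathrm{ty}}
\newcommand{\nt}{\mathsf{nt}}
\newcommand{\zz}{\mathsf{z}}
\newcommand{\su}{\mathsf{s}}
\newcommand{\iter}{\mathsf{it}}
\newcommand{\eq}{\mathit{eq}}
\newcommand{\nat}{\mathit{nat}}
\newcommand{\step}{\mathit{step}}
\newcommand{\steps}{\mathit{steps}}
\newcommand{\logeq}{\mathit{logeq}}
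\newcommand{\deep}{\mathit{deep}}
\newcommand{\zero}{\mathrm{zero}}
\newcommand{\suc}{\mathrm{succ}}
\newcommand{\pred}{\mathrm{pred}}
\newcommand{\test}{\mathrm{test}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Stop}{\mathrm{Stop}}
\newcommand{\Succ}{\mathrm{Succ}}
\newcommand{\Cont}{\mathrm{Cont}}
\newcommand{\Tot}{\mathrm{Tot}}
\newcommand{\val}{{\Downarrow}}
\newcommand{\PF}{\mathbf P_F}
\newcommand{\TF}{\mathbf T_F}
\newcommand{\U}{\mathfrak U}
\newcommand{\cA}{\mathcal A}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\act}[1]{\langle #1\rangle}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{Logical equivalence on infinitely deep types\\ and the limits of weak stratification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weak stratification allows a logic of definitions to define logical relations by recursion on types. Guermond proved the weakly stratified logic \LD{} consistent by eliminating cuts from a ground version of it, and left cut elimination for the logic itself open. We show that it fails already for the motivating example, logical equivalence in the simply typed lambda calculus, once equality and a single Horn clause on types are present. The reason is a theorem about the lambda calculus. Let $F[X]$ be an arrow type containing the variable $X$. We prove that the equations of logical equivalence have a solution on the infinitely deep types $T_i=F[T_{i+1}]$ if and only if $F$ ends in $X$ or all occurrences of $X$ in $F$ have the same polarity. In every other case we construct a program that has no value, although any solution would give it one. For Guermond's calculus the resulting counterexample to cut elimination uses neither induction nor nabla, but it uses one case analysis with infinitely many cases. When an iterator is added and evaluation is made inductive, the derivation is finite, provided case analysis is read with most general unifiers.
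\end{abstract}

\section{Introduction}

In a logic of definitions a predicate is introduced by clauses, which serve both to establish an atomic formula and to reason by cases from one. Logics of this kind \cite{MDM00,GMN11} underlie the Abella proof assistant, where they are used to reason about programming languages. Many such arguments rest on a logical relation. A typical one is \emph{logical equivalence}, shown in Figure~\ref{fig:logeq}. Two programs are equivalent at the type $\nt$ of numbers if they evaluate to the same numeral, and at a function type if they send equivalent arguments to equivalent results.

\begin{figure}[h]
\begin{align*}
 T\sim_{\nt}U &\df \exists n.\ \steps\ T\ n\wedge\steps\ U\ n\wedge\nat\ n\\
 T\sim_{B\to C}U &\df \forall y,y'.\ y\sim_B y'\imp T\,y\sim_C U\,y'
\end{align*}
\caption{Logical equivalence; $T\sim_BU$ abbreviates the atom $\logeq\ B\ T\ U$}
\label{fig:logeq}
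\end{figure}

The second clause uses the relation to the left of an implication, so the logic $\mathcal G$ of \cite{GMN11} rejects it. Tiu \cite{Tiu12} admitted such clauses by assigning levels to ground atoms instead of predicates. Guermond \cite{Gu26} combined this \emph{weak stratification} with inductive definitions and the nabla quantifier in a logic \LD, with Figure~\ref{fig:logeq} as the motivating example. Both obtain consistency by eliminating cuts from a ground logic, in which infinitary rules replace eigenvariables. Cut elimination for the logic with eigenvariables is left open in \cite[Sections 7.2 and 8]{Gu26} and in \cite{GN25}.

Weak stratification admits any definition with a suitable measure, however contrived. A counterexample made from a special-purpose definition would therefore leave open the case that matters in practice, namely that of ordinary logical relations. This is the case we study.

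The difficulty is that an eigenvariable need not stand for a finite type. Given a type $F[X]$, for instance $(X\to X)\to\nt$, consider the Horn clause
\begin{equation}\label{eq:deep}
 \deep\ F[X]\ \df\ \deep\ X .
\end{equation}
No ground type is deep. But case analysis on the assumption $\deep\ T_0$ never reaches a contradiction. It only produces types $T_1,T_2,\ldots$ with $T_i=F[T_{i+1}]$. On these types Figure~\ref{fig:logeq} asserts the existence of relations with $R_i=F(R_{i+1})$ for all $i$. We call such a sequence a \emph{tower}. The types $T_i$ are distinct, so the usual paradoxes of self-application do not apply to it.

Our main contribution is to determine when towers exist. Call $F$ \emph{paradoxical} if it ends in $\nt$ and $X$ occurs in it both positively and negatively. We prove that $F$ has a tower if and only if it is not paradoxical (Theorem~\ref{thm:class}). This is a non-circular counterpart of Mendler's positivity criterion for recursive types \cite{Me91}, with a different boundary: purely negative operators are harmless here. The theorem holds for the calculus of \cite{Gu26}, in which a program cannot even test whether a numeral is zero, and for its extension by an iterator.

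For paradoxical $F$ the proof can be carried out inside \LD. It derives, from $\deep\ X$, that a certain program has a value when in fact it has none. The end sequent does not mention logical equivalence, and it has no cut-free derivation (Theorem~\ref{thm:cut}). For the calculus of \cite{Gu26}, the sequent also assumes two true statements about evaluation, and its derivation has one case analysis with infinitely many cases, as the rules of \LD{} allow. With an iterator and inductive evaluation, neither the extra assumptions nor the infinite case analysis is needed. Thus the cut admissibility theorem of \cite{Gu26} cannot be extended from the ground logic to \LD, even when logical equivalence is the only definition that is not strictly stratified. The consistency theorem is unaffected.

The program is modelled on Yablo's paradox \cite{Ya93}. We view a function from numbers to $T_i$ as a list of programs, one for each of infinitely many deeper types. A simply typed program $w$ consumes such a list by applying its head to its tail. A second program $a$ lists copies of $w$. Both are equivalent to themselves, yet $w\,a$ is convertible to its own successor. To write $a$ without an iterator, we show that the type $\nt\to(X\to X)\to\nt$ can serve as a well-founded type of numbers.

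Section~\ref{sec:logic} recalls the logic, and Section~\ref{sec:logeq} fixes the definitions we study. Section~\ref{sec:models} gives the models used to prove underivability. Section~\ref{sec:program} constructs the program, and Section~\ref{sec:count} removes the iterator. The theorems are assembled in Section~\ref{sec:main}, and Section~\ref{sec:related} discusses related work and what remains open.

\section{The logic \LD}\label{sec:logic}

We recall from \cite{Gu26} what is needed below.

\subsection{Syntax and rules}

Terms are simply typed lambda terms modulo $\beta\eta$. A type is \emph{first-order} if it does not contain the type of formulas. Quantifiers and eigenvariables have first-order types, and each such type has infinitely many \emph{nominal constants}. We write $\supp(C)$ for the set of nominal constants in $C$. A sequent $\mathcal X;\Gamma\vdash C$ has eigenvariables $\mathcal X$.

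The core rules are those of the intuitionistic sequent calculus with weakening, contraction and (multi)cut, with three changes.
\begin{itemize}
\item The axiom is $A\vdash A[\pi]$, for an atom $A$ and a permutation $\pi$ of its nominal constants.
\item The rules $\forall\mathcal R$ and $\exists\mathcal L$ instantiate the bound variable of $\forall x.C$ or $\exists x.C$ with $y\ \vec n$, where $y$ is a new eigenvariable and $\vec n$ lists $\supp(C)$.
\item On either side of a sequent, $\nabla x.C$ is inferred from $C[n/x]$ with $n\notin\supp(C)$.
\end{itemize}
Without $\nabla$ and nominal constants this is ordinary intuitionistic logic.

\subsection{Definitions and stratification}

The logic is parametrized by a set $\mathcal D$ of clauses $H\df B$ and a set $\mathcal I$ of inductive definitions $p\ \vec x\ind B\ p\ \vec x$, neither containing nominal constants. A head $H$ is a higher-order pattern containing all the variables of its clause. The rules are in Figure~\ref{fig:rules}. The invariant $S$ is closed, which we take, as in $\mathcal G$, to exclude nominal constants.

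\begin{figure}[h]
\[
\frac{\{\,\mathrm{range}(\theta);\Gamma\theta,B\rho\vdash C\theta\ \mid\ (H\df B)\in\mathcal D,\ A\theta=H\rho,\ \supp(\theta)=\emptyset\,\}}{\mathcal X;\Gamma,A\vdash C}\ \DL
\qquad
\frac{\mathcal X;\Gamma\vdash B\rho}{\mathcal X;\Gamma\vdash H\rho}\ \DR
\]
\[
\frac{\vec x;B\ S\ \vec x\vdash S\ \vec x\qquad\mathcal X;\Gamma,S\ \vec t\vdash C}{\mathcal X;\Gamma,p\ \vec t\vdash C}\ \IL
\qquad
\frac{\mathcal X;\Gamma\vdash B\ p\ \vec t}{\mathcal X;\Gamma\vdash p\ \vec t}\ \IR
\]
\caption{Rules for predicates defined in $\mathcal D$ and in $\mathcal I$}
\label{fig:rules}
\end{figure}

An assignment of ordinal levels to ground atoms extends to ground formulas by taking suprema, except that $\lvl(B\imp C)=\max(\lvl(B)+1,\lvl(C))$. \emph{Weak stratification} asks that $\lvl(H\rho)\ge\lvl(B\rho)$ for all ground instances of clauses. \emph{Strict stratification}, which is required of inductive definitions, asks in addition that the level not depend on the arguments of the predicate.

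The rule \DL{} has a premise for every unifier. We call a derivation \emph{finitary} if, at each use of \DL, every clause has a most general unifier or no unifier, and keeping only the premises for these unifiers leaves a finite tree.

\section{Logical equivalence}\label{sec:logeq}

\subsection{Programs and types}

The signature has base types $\tm$ and $\ty$, and constants
\begin{gather*}
\zz:\tm,\qquad \su:\tm\to\tm,\qquad \mathsf{app}:\tm\to\tm\to\tm,\qquad \mathsf{lam}:(\tm\to\tm)\to\tm,\\
\nt:\ty,\qquad\mathsf{arr}:\ty\to\ty\to\ty .
\end{gather*}
This is the \emph{pure calculus}. The \emph{calculus with an iterator} also has $\iter:\tm\to\tm$.

A \emph{program} is a term of type $\tm$ built from these constants and variables of type $\tm$. We write programs as untyped lambda terms, using juxtaposition for $\mathsf{app}$ and $\lambda$ for $\mathsf{lam}$. Where confusion is possible, application and abstraction of the logic are written $G(u)$ and $u\mapsto t$. We put $\id=\lambda u.u$. The \emph{numerals} are the programs $\su^j(\zz)$.

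From now on a \emph{type} is a term built from $\nt$ and a variable $X:\ty$ by $\mathsf{arr}$, which we write as $\to$. We write $G[B]$ for the result of substituting $B$ for $X$ in $G$, and $\neg B$ for $B\to\nt$. Every type has the form $B_1\to\cdots\to B_k\to C$ with $C\in\{\nt,X\}$, and we say that it \emph{ends in} $C$. An occurrence of $X$ is \emph{positive} if it lies in the domain of an even number of arrows, and \emph{negative} otherwise.

Programs are assigned types by the usual rules for variables, abstraction and application, with $\zz:\nt$, and $\su(t):\nt$ when $t:\nt$. We need no typing rule for $\iter$. Typings are preserved by substitution for $X$.

\begin{definition}[operators]
An \emph{operator} is an arrow type $F$ in which $X$ occurs. It is \emph{paradoxical} if it ends in $\nt$ and $X$ has both a positive and a negative occurrence in it. We put $F^0=X$ and $F^{j+1}=F[F^j]$.
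\end{definition}

For example, $(X\to X)\to\nt$ is paradoxical, while $X\to X\to\nt$ and $X\to X$ are not.

\subsection{Two theories}

\begin{figure}[h]
\begin{gather*}
\eq\ T\ T\df\top\qquad \nat\ \zz\df\top\qquad\nat\ \su(K)\df\nat\ K\\
\step\ (\mathsf{lam}(S)\,U)\ V\df\eq\ V\ S(U)\qquad \step\ \su(K)\ \su(K')\df\step\ K\ K'\\
\step\ (T\,U)\ (T'\,U)\df\step\ T\ T'\qquad\step\ (T\,U)\ (T\,U')\df\step\ U\ U'\\
\steps\ T\ T\df\top\qquad\steps\ T\ U\df\exists v.\ \step\ T\ v\wedge\steps\ v\ U
\end{gather*}
\caption{Equality and evaluation; there is a predicate $\eq$ at each of $\ty$, $\tm$ and $\tm\to\tm$}
\label{fig:eval}
\end{figure}

\begin{definition}[the theories $\PF$ and $\TF$]
Let $F$ be an operator. The theory $\PF$ is \LD{} over the pure calculus, where $\mathcal I=\emptyset$ and $\mathcal D$ consists of Figures~\ref{fig:logeq} and~\ref{fig:eval} and clause~\eqref{eq:deep}. The theory $\TF$ is obtained by adding the iterator with the clauses
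\begin{gather*}
\step\ \iter(\zz)\ (\lambda f x.\,x)\df\top\qquad
\step\ \iter(\su(K))\ (\lambda f x.\,f\,(\iter(K)\,f\,x))\df\top\\
\step\ \iter(K)\ \iter(K')\df\step\ K\ K'
\end{gather*}
and moving $\nat$ and $\steps$, in their fixed-point form, to $\mathcal I$.
\end{definition}

Apart from $\eq$ and $\deep$, the theory $\PF$ is the example of \cite[Section 3.2]{Gu26}. We have only moved the term $S(U)$ from the head of the $\beta$-clause to its body, so that the head is a pattern. Both theories meet the stratification conditions. Give $t\sim_Bu$ the level $|B|$, where $|B\to C|=\max(|B|+1,|C|)$ and $|B|=0$ otherwise, and give every other atom level $0$.

We write $t\val n$ for $\steps\ t\ n\wedge\nat\ n$, and $t\val$ for $\exists n.\,t\val n$. A term \emph{has a value} if a finite sequence of steps takes it to a numeral.

\subsection{The fundamental lemma}

In both theories the following facts have finitary derivations:
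\begin{enumerate}
\item the body of each clause implies its head;
\item $\eq$ is substitutive in formulas without nominal constants;
\item the two clauses of Figure~\ref{fig:logeq} are equivalences;
\item $\deep\ X\imp\exists Y.\ \eq\ X\ F[Y]\wedge\deep\ Y$.
\end{enumerate}
The first uses \DR{} or \IR, and each of the others needs \DL{} only where there is a most general unifier. It follows, for each fixed $j$, that if $X$ is deep then $F^j[X]$ is deep and $X=F^j[Y]$ for some deep $Y$. We also need
\[
\Succ\ :=\ \forall t,u.\ \steps\ t\ u\imp\steps\ \su(t)\ \su(u).
\]
In $\TF$ this is derived by \IL{} with the invariant $t,u\mapsto\steps\ \su(t)\ \su(u)$. In $\PF$ we will assume it.

We call a formula $C$ \emph{provable} if $\Succ\vdash C$ has a finitary derivation without $\nabla$ or nominal constants. We establish provability by ordinary intuitionistic reasoning from the facts above, using cut freely. Every further use of \DL{} or \IL{} will be pointed out. In the next two lemmas we assume that $F$ ends in $\nt$.

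\begin{lemma}[Expansion lemma]\label{lem:exp}
For every type $B$ it is provable that, if $\deep\ X$ and $\step\ t\ t'$, then $t'\sim_Bu$ implies $t\sim_Bu$, and $u\sim_Bt'$ implies $u\sim_Bt$.
\end{lemma}
\begin{proof}
Write $X=F[Y]$, so that $B$ takes the form $B_1\to\cdots\to B_k\to\nt$. Then $t\sim_Bu$ says that $t\,\vec y\sim_\nt u\,\vec y\,'$ whenever $y_i\sim_{B_i}y_i'$ for all $i$. The clauses give $\step\ (t\,\vec y)\ (t'\,\vec y)$, so $t'\,\vec y\,\val n$ implies $t\,\vec y\,\val n$. Both claims follow.
\end{proof}

\begin{lemma}[Fundamental lemma]\label{lem:fund}
If $t:B$ under the assumptions $x_1:B_1,\ldots,x_k:B_k$, then it is provable that $\deep\ X$ and $x_i\sim_{B_i}x_i'$ for all $i$ imply $t\sim_Bt[\vec x\,'/\vec x]$. Moreover, if $t$ is closed and has type $B[F^j]$ for some $j$, then $\deep\ X\imp t\sim_Bt$ is provable.
\end{lemma}
\begin{proof}
The first claim is the usual induction on the typing derivation. Variables and $\zz$ are immediate, $\su(t)$ uses $\Succ$, and application uses Figure~\ref{fig:logeq}. Abstraction uses Figure~\ref{fig:logeq}, the $\beta$-clause and Lemma~\ref{lem:exp}. For the second claim, write $X=F^j[Y]$ with $Y$ deep and apply the first to $Y$.
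\end{proof}

\section{Models with infinitely deep types}\label{sec:models}

\subsection{Soundness}

Fix an operator $F$ and new constants $c_0,c_1,\ldots$ of type $\ty$. Let $\U_i$ consist of the ground terms of first-order type over the signature extended by $c_i$, with nominal constants allowed. Replacing $c_i$ by $F[c_{i+1}]$ maps $\U_i$ to $\U_{i+1}$. Let $\U$ be the direct limit, in which two terms are identified when they become equal at some stage. Let $\U^\circ$ be its part without nominal constants. The elements of $\U^\circ$ of type $\tm$ are exactly the closed programs.

An \emph{interpretation} on $\U$ assigns truth values to atoms with arguments in $\U$, invariantly under permutations of nominal constants. Connectives and quantifiers are read classically, and $\nabla x.C$ is true if $C[n/x]$ is true for $n\notin\supp(C)$. An interpretation is a \emph{model} if
\begin{itemize}
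\item an atom whose predicate is defined in $\mathcal D$ is true exactly when it equals $H\rho$ for some clause $H\df B$ and some $\rho$, with values in $\U$, such that $B\rho$ is true; and
\item each inductive predicate denotes the least fixed point of its operator.
\end{itemize}
A sequent $\mathcal X;\Gamma\vdash C$ is \emph{valid} if the truth of $\Gamma\delta$ implies that of $C\delta$, for each $\delta:\mathcal X\to\U$ whose nominal constants do not occur in the sequent. Models on $\U^\circ$ are defined in the same way.

\begin{lemma}[Soundness lemma]\label{lem:sound}
Consider $\PF$ or $\TF$, with or without the predicate $\logeq$ and its clauses. Every derivable sequent is valid in every model on $\U$. If its derivation uses neither $\nabla$ nor nominal constants, it is also valid in every model on $\U^\circ$.
\end{lemma}

The proof is in Appendix~\ref{app:sound}.

In the \emph{standard interpretation} on $\U$ or $\U^\circ$, the predicate $\eq$ is equality, the predicates $\nat$, $\step$ and $\steps$ are the least relations closed under their clauses, and $\deep$ holds exactly of the elements $F^j[c_i]$. Since $F^j[c_i]=F[F^j[c_{i+1}]]$, this is a model of the theory without $\logeq$.

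\subsection{Towers}

For a binary relation $R$ on terms of type $\tm$ and a type $G$, define a relation $G(R)$ as follows. We put $X(R)=R$. The relation $\nt(R)$ holds of two terms when they have a common value. The relation $(G_1\to G_2)(R)$ holds of $t,u$ when $(t\,y,u\,y')\in G_2(R)$ for all $(y,y')\in G_1(R)$.

\begin{definition}[towers]
A \emph{tower} for $F$ on $\U$ or $\U^\circ$ is a sequence $R_0,R_1,\ldots$ of binary relations on the terms of type $\tm$ with $R_i=F(R_{i+1})$ for all $i$. On $\U$ we require the relations to be invariant under permutations of nominal constants.
\end{definition}

\begin{lemma}[Tower lemma]\label{lem:tower}
On each of $\U$ and $\U^\circ$:
\begin{enumerate}
\item if $F$ is not paradoxical, then it has a tower;
\item if $F$ has a tower, then the standard interpretation extends to a model of the whole theory.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) If $F$ ends in $X$, let every $R_i$ be the full relation. Otherwise all occurrences of $X$ have the same polarity, so $R\mapsto F(F(R))$ is monotone. Let $R$ be its least fixed point, and put $R_{2i}=R$ and $R_{2i+1}=F(R)$. These relations are invariant because $F$ commutes with permutations.

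(2) Attach a relation to each term of type $\ty$ in $\U_i$ by structural recursion. Use Figure~\ref{fig:logeq} for $\nt$ and for arrows, $R_i$ for $c_i$, and the empty relation for terms headed by a nominal constant. Since $R_i=F(R_{i+1})$, the assignment is well defined in the limit. There each $c_i$ is an arrow, so every term of type $\ty$ is $\nt$, an arrow, or headed by a nominal constant. In each case the condition on models holds.
\end{proof}

\section{A program without a value}\label{sec:program}

In this section and the next, $F$ is paradoxical.

Let $\approx$ be the congruence on programs generated by $\beta$, $\eta$ and the equations $\iter(\zz)\approx\lambda fx.\,x$ and $\iter(\su(k))\approx\lambda fx.\,f\,(\iter(k)\,f\,x)$. We use it only outside the logic. A step from a closed program leads to a $\approx$-equivalent one. Distinct numerals are not equivalent. Indeed, replacing $\zz$ by $\lambda fx.\,x$, $\su(t)$ by $\lambda fx.\,f\,(t\,f\,x)$ and $\iter(t)$ by $t$ sends $\approx$ into $\beta\eta$-conversion, and sends numerals to Church numerals up to conversion.

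\subsection{Retractions}

Put $A=F^2$, and let $\cA$ be the set of types built from $\nt$ and $A$ by arrows. Each $B\in\cA$ has the form $B_1\to\cdots\to B_k\to\nt$, where every $B_i$ also ends in $\nt$. Hence each $B_i$ has a closed program $d_i=\lambda\vec y.\,\zz$. We put
\[
\kappa_B(t)=\lambda y_1\ldots y_k.\,t,\qquad \delta_B(u)=u\,d_1\cdots d_k,
\]
with $y_1,\ldots,y_k$ fresh. These convert $\nt$ to $B$ and back, and $\delta_B(\kappa_B(t))\approx t$.

Write $B\ret C$ if there are closed programs $e:B\to C$ and $p:C\to B$ with $p\,(e\,x)\approx x$.

\begin{lemma}[Retraction lemma]\label{lem:ret}
For every $B\in\cA$ we have $B\ret F^m[A]$ for all sufficiently large $m$.
\end{lemma}
\begin{proof}
The relation $\ret$ is a preorder. It is preserved by $\to$ in both arguments: from $B\ret B'$ and $C\ret C'$ we get $(B\to C)\ret(B'\to C')$ by the pair $\lambda fx.\,e_C\,(f\,(p_B\,x))$ and $\lambda gx.\,p_C\,(g\,(e_B\,x))$. For $B,C\in\cA$ we also have
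\[
\nt\ret B,\qquad C\ret(B\to C),\qquad B\ret\neg\neg B .
\]
The first is given by $\kappa_B$ and $\delta_B$. The second is given by $\lambda cu.\,c$ and $\lambda f.\,f\,\kappa_B(\zz)$. The third is given by $\lambda uc.\,c\,u$ and $\lambda h\vec y.\,h\,(\lambda u.\,u\,\vec y)$, where $\vec y$ are the arguments of $B$.

Say that $C\in\cA$ \emph{occurs} in $D$ if $D$ is obtained from $C$ by repeatedly forming $E\to(\cdot)$ or $(\cdot)\to E$ with $E\in\cA$. The occurrence is even or odd according to the number of operations of the second kind. We claim that
\begin{equation}\label{eq:occ}
C\ret D\ \text{ for an even occurrence,}\qquad \neg C\ret D\ \text{ for an odd occurrence.}
\end{equation}
An operation of the first kind preserves this, because $D\ret(E\to D)$. For the second kind we have $\neg D\ret(D\to E)$. So $C\ret D$ gives $\neg C\ret(D\to E)$, and $\neg C\ret D$ gives $C\ret\neg\neg C\ret(D\to E)$. This proves \eqref{eq:occ}. As $X$ occurs in $F$ with both polarities, it follows that
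\begin{equation}\label{eq:both}
B\ret F[B]\quad\text{and}\quad\neg B\ret F[B]\qquad\text{for all }B\in\cA .
\end{equation}

Next we show that $(B\to B)\ret F^3[B]$ for $B\in\cA$. Since $X$ occurs at least twice, $F$ has a subterm $G_1\to G_2$ with $X$ in both $G_1$ and $G_2$. Put $B'=F[B]$. By \eqref{eq:both}, $B\ret B'$ and $B\ret\neg\neg B\ret\neg B'$. So \eqref{eq:occ} gives $B\ret G_i[B']$ for $i=1,2$, whatever the parity of the occurrence. Hence $(B\to B)\ret C$, where $C=(G_1\to G_2)[B']$.

Now $C$ occurs in $D=F[B']$. If the occurrence is even, then $C\ret D\ret F[D]$. If it is odd, then $C\ret\neg\neg C\ret\neg D\ret F[D]$. In both cases $(B\to B)\ret F[D]=F^3[B]$.

The lemma follows by induction on the construction of $\cA$. By \eqref{eq:both} it suffices to find one $m$. For $\nt$ and $A$ take $m=0$. If $B_1,B_2\ret F^m[A]$, then $(B_1\to B_2)\ret F^{m+3}[A]$.
\end{proof}

\subsection{The paradox}

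We fix a type $N$ whose programs will be used for counting:
\[
N=\nt\quad\text{in }\TF,\qquad\qquad N=\nt\to(X\to X)\to\nt\quad\text{in }\PF .
\]
By Lemma~\ref{lem:ret} we can choose $m\ge1$ such that, with $\Phi=F^m$ and $A'=\Phi[A]$, there are retractions
\[
(e,p):\ A\ret A',\qquad\qquad(e',p'):\ \neg(N[A]\to A)\ret A' .
\]
Suppose we are given closed programs $\zero:N[A]$ and $\suc:N[A]\to N[A']$. Define
\[
w=\lambda x.\ \su\Bigl(p'\,(x\ \zero)\,\bigl(\lambda k.\ p\,(x\,(\suc\ k))\bigr)\Bigr),\qquad\qquad b=e'\,w .
\]

Substituting $\Phi$ for $X$ turns $A$ into $A'$ and $A'$ into $\Phi[A']$. So we also have $\zero:N[A']$ and $e':\neg(N[A']\to A')\to\Phi[A']$. If $x:N[A']\to A'$, then $p'\,(x\ \zero)$ has type $\neg(N[A]\to A)$ and its argument has type $N[A]\to A$. Therefore
\[
w:\neg(N[A']\to A'),\qquad\qquad b:\Phi[A'] .
\]
By Lemma~\ref{lem:fund} it is provable that every deep $X$ satisfies
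\begin{equation}\label{eq:typed}
w\sim_{\neg(N\to X)}w,\qquad b\sim_Xb,\qquad e\sim_{X\to\Phi[X]}e .
\end{equation}
For a closed program $a$, let $\Tot(a)$ be the formula $\forall X.\ \deep\ X\imp a\sim_{N\to X}a$.

\begin{lemma}[Paradox lemma]\label{lem:paradox}
Let $a$ be a closed program such that, for a variable $k$,
\begin{equation}\label{eq:rec}
a\ \zero\approx b,\qquad\qquad a\,(\suc\ k)\approx e\,(a\,k).
\end{equation}
Then $M=w\,a$ has no value, but it is provable that $\Tot(a)$ and $\deep\ X$ imply $M\val$.
\end{lemma}
\begin{proof}
We compute
\[
M\approx\su\bigl(p'\,(e'\,w)\,(\lambda k.\ p\,(e\,(a\,k)))\bigr)\approx\su\bigl(w\,(\lambda k.\,a\,k)\bigr)\approx\su(M).
\]
A value $n$ of $M$ would satisfy $n\approx\su(n)$, which is impossible. On the other hand, \eqref{eq:typed} and $a\sim_{N\to X}a$ give $M\sim_\nt M$, and hence $M\val$.
\end{proof}

It remains to find a program $a$ that satisfies \eqref{eq:rec}, and to derive $\Tot(a)$.

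\subsection{Counting with an iterator}

In $\TF$ take $\zero=\zz$, $\suc=\lambda k.\,\su(k)$ and $a=\lambda k.\ \iter(k)\,e\,b$. Then \eqref{eq:rec} holds.

\begin{lemma}[Iteration lemma]\label{lem:iter}
$\Tot(a)$ is provable in $\TF$.
\end{lemma}
\begin{proof}
Write $J(k)$ for $\iter(k)\,e\,b$. We first apply \IL{} to $\nat$ with the invariant
\[
n\ \mapsto\ \forall X.\ \deep\ X\imp J(n)\sim_XJ(n).
\]
The program $J(\zz)$ reduces to $b$ in three steps, so the base case follows from \eqref{eq:typed} and Lemma~\ref{lem:exp}. For the successor case write $X=\Phi[Y]$ with $Y$ deep. The induction hypothesis gives $J(n)\sim_YJ(n)$, so $e\,J(n)\sim_Xe\,J(n)$ by \eqref{eq:typed}. As $J(\su(n))$ reduces to $e\,J(n)$ in three steps, Lemma~\ref{lem:exp} applies again.

Next we apply \IL{} to $\steps$ with the invariant
\[
k,n\ \mapsto\ \forall X,u.\ \deep\ X\imp\bigl(J(n)\sim_Xu\imp J(k)\sim_Xu\bigr)\wedge\bigl(u\sim_XJ(n)\imp u\sim_XJ(k)\bigr).
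\]
It is an invariant by Lemma~\ref{lem:exp}, because $\step\ k\ k'$ implies $\step\ J(k)\ J(k')$.

Now let $X$ be deep and $k\sim_\nt k'$, with common value $n$. The first induction gives $J(n)\sim_XJ(n)$, and the second gives $J(k)\sim_XJ(k')$. One more expansion on each side gives $a\,k\sim_Xa\,k'$.
\end{proof}

\section{Counting without an iterator}\label{sec:count}

We now work in the pure calculus, with $N=\nt\to(X\to X)\to\nt$. Informally, a program $k$ of type $N$ represents the depth to which it inspects its second argument. If $k\,\zz\,\id$ has a value, this depth is finite.

\subsection{A type of counters}

For a type $G$ and a program $q$, define $G\act q$ by
\[
X\act q=q,\qquad\nt\act q=\id,\qquad(G_1\to G_2)\act q=\lambda fu.\ G_2\act q\,(f\,(G_1\act q\,u)).
\]
If $q:B\to B$, then $G\act q:G[B]\to G[B]$. If $X$ does not occur in $G$, then $G\act q\approx\id$. Writing $\Phi=\Phi_1\to\cdots\to\Phi_r\to\nt$, we have
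\begin{equation}\label{eq:eta}
\Phi\act q\approx\lambda fy_1\ldots y_r.\ f\,(\Phi_1\act q\,y_1)\cdots(\Phi_r\act q\,y_r).
\end{equation}

\begin{lemma}[Recovery lemma]\label{lem:recover}
If $X$ occurs in $G$, there is a closed program $\ell_G:(G[A]\to G[A])\to A\to A$ such that $\ell_G\,G\act q\approx q$.
\end{lemma}
\begin{proof}
We use induction on $G$, starting from $\ell_X=\id$. Let $G=G_1\to G_2$. If $X$ occurs in $G_2$, put
\[
\ell_G=\lambda Q.\ \ell_{G_2}\bigl(\lambda v.\ Q\,(\lambda u.v)\,\kappa_{G_1[A]}(\zz)\bigr).
\]
For $Q=G\act q$ the argument of $\ell_{G_2}$ converts to $G_2\act q$. Otherwise $X$ occurs in $G_1$ and $G_2\act q\approx\id$. Let $\vec y$ be the arguments of $G_1[A]$, and put
\[
\ell_G=\lambda Q.\ \ell_{G_1}\bigl(\lambda v\vec y.\ \delta_{G_2}\bigl(Q\,(\lambda u.\,\kappa_{G_2}(u\,\vec y))\,v\bigr)\bigr).
\]
For $Q=G\act q$ the argument of $\ell_{G_1}$ converts to $\lambda v\vec y.\ G_1\act q\,v\,\vec y$, and hence to $G_1\act q$.
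\end{proof}

From now on $\vec y$ has length $r$. Define
\begin{align*}
\zero&=\lambda xq.\ x, & \suc&=\lambda kxQ.\ \delta_{A'}\bigl(Q\ \kappa_{A'}(k\,x\,(\ell_\Phi\,Q))\bigr),\\
\pred&=\lambda kxq.\ k\,x\,\Phi\act q, & \test(k,x,h)&=k\,x\,(\lambda u\vec y.\,h).
\end{align*}
Then $\zero:N[A]$ and $\suc:N[A]\to N[A']$, as Section~\ref{sec:program} requires. Also $\pred:N[\Phi]\to N$, and $\test(k,x,h):\nt$ when $k:N[\Phi]$ and $x,h:\nt$. By \eqref{eq:eta} we have $\Phi\act q\,\kappa_{A'}(t)\approx\kappa_{A'}(t)$. With Lemma~\ref{lem:recover} this gives the first of the following equations, and the other two are immediate:
\begin{equation}\label{eq:counter}
\pred\,(\suc\ k)\approx k,\qquad\test(\zero,x,h)\approx x,\qquad\test(\suc\ k,x,h)\approx h .
\end{equation}

Now put
\[
a=v\,v,\qquad\text{where}\quad v=\lambda gk\vec y.\ \test\bigl(k,\ b\,\vec y,\ e\,(g\,g\,(\pred\ k))\,\vec y\bigr).
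\]
In $r+2$ steps,
\begin{equation}\label{eq:unfold}
a\,k\,\vec y\quad\text{reduces to}\quad\test\bigl(k,\ b\,\vec y,\ e\,(a\,(\pred\ k))\,\vec y\bigr).
\end{equation}
By \eqref{eq:counter}, \eqref{eq:unfold} and $\eta$-conversion, $a$ satisfies \eqref{eq:rec}.

\subsection{The continuity lemma}

The recursion in \eqref{eq:unfold} stops when the test ignores its last argument. We express this by the formula
\[
\Stop(k)\ :=\ \forall x,h,n.\ x\val\ \imp\ \test(k,x,\zz)\val n\ \imp\ \test(k,x,h)\val n .
\]
Write $\pred^jk$ for the program $\pred\,(\cdots(\pred\ k)\cdots)$ with $j$ applications.

We use Scott's model $D_\infty$, built over the flat domain $D_0$ of natural numbers \cite[Section 18.2]{Ba84}. It is a model of $\beta\eta$-conversion. Application is continuous, every continuous function is represented by an element, and $f\sqsubseteq g$ if and only if $f\cdot u\sqsubseteq g\cdot u$ for all $u$. There is an increasing sequence of continuous projections $d\mapsto d_i$, the first with image $D_0$, such that
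\begin{equation}\label{eq:scott}
d=\bigsqcup_id_i,\qquad f_0\cdot u=f_0,\qquad f_{i+1}\cdot u=(f\cdot u_i)_i .
\end{equation}
The next proof adapts Wadsworth's observation \cite{Wa76} that the identity and its infinite $\eta$-expansion are equal in $D_\infty$.

\begin{lemma}[Continuity lemma]\label{lem:cont}
In the standard interpretation on $\U$ or $\U^\circ$, let $k$ be a term such that $k\,\zz\,\id$ has a value. Then $\Stop(\pred^jk)$ is true for all sufficiently large $j$.
\end{lemma}
\begin{proof}
\emph{Reduction to $\beta$-conversion.} Replace each maximal subterm headed by a nominal constant by an inert constant $\star$. This turns terms of type $\tm$ into untyped lambda terms over $\zz,\su,\star$. It commutes with substitution for variables of type $\tm$, and sends steps to $\beta$-steps.

Conversely, suppose the image of $t$ is $\beta$-convertible to a numeral. By the Church--Rosser and standardization theorems \cite{Ba84}, it reaches that numeral by contracting head redexes, at the top or under occurrences of $\su$. Each such contraction comes from a step of the original term. So $t\val n$ is true exactly when $n$ is a numeral $\beta$-convertible to the image of $t$, and we may argue with images throughout.

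\emph{Approximating the identity.} In $D_\infty$ interpret $\zz$ as $0$, $\star$ as $\bot$, and $\su(t)$ as the strict successor of $\sem t_0$. Say that an element $q$ is \emph{$i$-faithful} if $q\cdot d\sqsupseteq d_i$ for all $d$.

If $q$ is $i$-faithful then so is $G\act q$, and $G\act q$ is even $(i+1)$-faithful when $G$ is an arrow. This follows by induction on $G$. The cases $X$ and $\nt$ are clear, and for an arrow
\[
(G_1\to G_2)\act q\cdot f\cdot u\ \sqsupseteq\ (f\cdot u_i)_i\ =\ f_{i+1}\cdot u .
\]
Moreover $\Phi\act q$ is $0$-faithful for every $q$, since \eqref{eq:eta} and \eqref{eq:scott} give $\Phi\act q\cdot f\cdot\vec y\sqsupseteq f_0=f_0\cdot\vec y$.

Let $x$ and $h$ be variables. Put $q^{(0)}=\lambda u\vec y.\,h$ and $q^{(j+1)}=\Phi\act{q^{(j)}}$. Then $q^{(j+1)}$ is $j$-faithful whatever the value of $h$, and
\[
t^{(j)}:=\test(\pred^jk,x,h)\ \approx\ k\,x\,q^{(j)} .
\]
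By assumption $(\sem k\cdot0\cdot\sem\id)_0\ne\bot$. Since $\sem\id$ is the supremum of the projections, continuity gives an $i$ such that $(\sem k\cdot0\cdot q)_0\ne\bot$ for every $i$-faithful $q$. Fix any $j>i$. When $x$ denotes $0$ and $h$ denotes $\bot$, the term $t^{(j)}$ does not denote $\bot$, whereas every $\su^l(h)$ does. Hence $t^{(j)}$ is not convertible to any $\su^l(h)$.

\emph{Conclusion.} Suppose that $u\val n'$ and $t^{(j)}[u/x,\zz/h]\val n$. Then $t^{(j)}[n'/x,\zz/h]$ $\beta$-reduces to $n$. Substituting numerals for variables creates no redexes, so $t^{(j)}$ reduces to a term $t'$ with $t'[n'/x,\zz/h]=n$. Thus $t'$ is $\su^l(\zz)$, $\su^l(x)$ or $\su^l(h)$ for some $l$, and the last has been excluded. So $h$ does not occur in $t'$, and $t^{(j)}[u/x,u'/h]\val n$ for every $u'$.
\end{proof}

\subsection{Deriving totality}

To state Lemma~\ref{lem:cont} in $\PF$, we describe the powers of $\pred$ by a commutation equation, a standard source of infinitely many unifiers \cite{Hu76}. With $G:\tm\to\tm$, put
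\begin{align*}
\Cont\ :=\ \forall k,k'.\ &(k\,\zz\,\id)\val\ \imp\ (k'\,\zz\,\id)\val\ \imp\\
&\exists G.\ \eq\ \bigl(u\mapsto G(\pred\ u)\bigr)\ \bigl(u\mapsto\pred\ G(u)\bigr)\wedge\Stop(G(k))\wedge\Stop(G(k')).
\end{align*}
The formulas $\Succ$ and $\Cont$ mention only $\eq$, $\steps$ and $\nat$. Both are true in the standard interpretations on $\U$ and $\U^\circ$. For $\Cont$, take $G=(u\mapsto\pred^ju)$ with $j$ large and apply Lemma~\ref{lem:cont}.

\begin{lemma}[Counting lemma]\label{lem:count}
The sequent $\Succ,\Cont\vdash\Tot(a)$ is derivable in $\PF$ without $\nabla$ or nominal constants.
\end{lemma}
\begin{proof}
We first show, by induction on $j$ outside the logic, that each formula
\[
\Theta_j\ :=\ \forall X,k,k'.\ \deep\ X\imp k\sim_Nk'\imp\Stop(\pred^jk)\imp\Stop(\pred^jk')\imp a\,k\sim_Xa\,k'
\]
is provable. Assume its four hypotheses. Write $X=\Phi[Y]$ with $Y$ deep, and take arguments $y_i\sim_{\Phi_i[Y]}y_i'$ for $i\le r$. Put $x=b\,\vec y$ and $h=e\,(a\,(\pred\ k))\,\vec y$, and define $x'$ and $h'$ in the same way from $k'$ and $\vec y\,'$. By \eqref{eq:typed} we have $x\sim_\nt x'$. By \eqref{eq:unfold} and Lemma~\ref{lem:exp}, it suffices to prove
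\begin{equation}\label{eq:goal}
\test(k,x,h)\sim_\nt\test(k',x',h').
\end{equation}

Let $j=0$. Lemma~\ref{lem:fund}, applied to $Y$, gives $\test(k,x,\zz)\sim_\nt\test(k',x',\zz)$. Since $x\val$ and $x'\val$, the hypotheses $\Stop(k)$ and $\Stop(k')$ give \eqref{eq:goal}.

Let $j>0$. Lemma~\ref{lem:fund} gives $\pred\ k\sim_{N[Y]}\pred\ k'$. So $\Theta_{j-1}$ gives $a\,(\pred\ k)\sim_Ya\,(\pred\ k')$, and then $h\sim_\nt h'$ by \eqref{eq:typed}. Now \eqref{eq:goal} follows from Lemma~\ref{lem:fund}. This proves every $\Theta_j$.

To derive $\Tot(a)$, assume $\deep\ X$ and $k\sim_Nk'$. We have $\zz\sim_\nt\zz$ and $\id\sim_{X\to X}\id$, so $(k\,\zz\,\id)\val$ and $(k'\,\zz\,\id)\val$. Hence $\Cont$ provides an eigenvariable $G$ with $\Stop(G(k))$, $\Stop(G(k'))$ and the commutation equation. We apply \DL{} to that equation.

A unifier sends $G$ to some $u\mapsto t$, with $t$ in long normal form and
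\[
t[\pred\ u/u]=\pred\ t .
\]
We claim that $t=\pred^ju$ for some $j$. Since $u$ has a base type, the substitution creates no redex of the logic. If $t\ne u$, it leaves the head of $t$ unchanged, so that head is $\mathsf{app}$. Thus $t=t_1\,t_2$, where $t_1[\pred\ u/u]=\pred$ and $t_2[\pred\ u/u]=t$. As $\pred$ is closed, $t_1=\pred$. Then $t_2$ satisfies the same equation as $t$, and the claim follows by induction on $t$.

Each premise of this use of \DL{} therefore contains instances of the four hypotheses of some $\Theta_j$, and has the corresponding instance of $a\,k\sim_Xa\,k'$ as its conclusion. It follows by a cut with $\Theta_j$.
\end{proof}

\section{Classification and cut elimination}\label{sec:main}

For paradoxical $F$, let $M_{\mathbf P}$ and $M_{\mathbf T}$ be the programs $w\,a$ constructed for $\PF$ and $\TF$. Neither has a value. By Lemmas~\ref{lem:paradox}, \ref{lem:iter} and~\ref{lem:count}, the following sequents are derivable without $\nabla$ or nominal constants:
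\begin{align}
X;\ \Succ,\ \Cont,\ \deep\ X&\ \vdash\ M_{\mathbf P}\val&&\text{in }\PF,\label{eq:seqP}\\
X;\ \deep\ X&\ \vdash\ M_{\mathbf T}\val&&\text{in }\TF.\label{eq:seqT}
\end{align}
Both are invalid in the standard interpretations on $\U$ and $\U^\circ$, as one sees by sending $X$ to $c_0$.

\subsection{When logical equivalence exists}

\begin{theorem}[Classification]\label{thm:class}
Let $F$ be an operator. In the pure calculus, and in the calculus with an iterator, there are binary relations $R_0,R_1,\ldots$ on closed programs with $R_i=F(R_{i+1})$ for all $i$ if and only if $F$ is not paradoxical.
\end{theorem}
\begin{proof}
Such a sequence is a tower on $\U^\circ$. If $F$ is not paradoxical, one exists by Lemma~\ref{lem:tower}(1). Suppose $F$ is paradoxical and has a tower. By Lemma~\ref{lem:tower}(2) the standard interpretation on $\U^\circ$ extends to a model of the whole theory. By Lemma~\ref{lem:sound}, the sequent \eqref{eq:seqP} or \eqref{eq:seqT} is valid there, which is a contradiction.
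\end{proof}

\subsection{Failure of cut elimination}

\begin{theorem}[Cut is not admissible in \LD]\label{thm:cut}
Let $F$ be paradoxical, for example $F=(X\to X)\to\nt$.
\begin{enumerate}
\item The sequent \eqref{eq:seqP} has a derivation in $\PF$, but no cut-free derivation.
\item The sequent \eqref{eq:seqT} has a finitary derivation in $\TF$, but no cut-free derivation, finitary or not.
\end{enumerate}
Neither sequent mentions $\logeq$, and neither is derivable, even with cut, when $\logeq$ and its clauses are removed.
\end{theorem}
\begin{proof}
Derivability was shown above. The derivation of \eqref{eq:seqT} is finitary by Lemmas~\ref{lem:paradox} and~\ref{lem:iter}, since $\Succ$ has a finitary derivation in $\TF$.

The standard interpretation on $\U$ is a model of each theory without $\logeq$, and the sequents are invalid in it. By Lemma~\ref{lem:sound} they are not derivable without $\logeq$. It remains to see that $\logeq$ cannot occur in a cut-free derivation of either.

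Terms of first-order type contain no predicates. So, except in cut and \IL, every predicate in a premise occurs in the conclusion or in the definition of a predicate of the conclusion. The predicate $\logeq$ occurs in no definition but its own. In $\PF$ there is no rule \IL, which proves (1).

In a cut-free derivation of \eqref{eq:seqT}, every sequent has only $\deep$ atoms on the left. Its right side is built from $\eq$, $\nat$, $\step$, $\steps$ and $\top$ by $\wedge$, $\vee$ and $\exists$. Indeed, each applicable rule preserves this form from conclusion to premises. So \IL{} never applies, which proves (2).
\end{proof}

Rules for co-induction or nominal abstraction would not restore cut elimination in (2), because no formula to which they apply can appear in a cut-free derivation of \eqref{eq:seqT}. Finally, the hypothesis on $F$ cannot be weakened for sequents of this kind.

\begin{theorem}[Sharpness]\label{thm:sharp}
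Let $F$ be an operator that is not paradoxical, and let $t$ be a closed program. Let $\Gamma$ consist of closed formulas, without $\logeq$ or nominal constants, that are true in the standard interpretation on $\U$. If $X;\Gamma,\deep\ X\vdash t\val$ is derivable in $\PF$ or $\TF$, then $t$ has a value.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:tower} the standard interpretation extends to a model of the whole theory. Apply Lemma~\ref{lem:sound} with $X$ sent to $c_0$.
\end{proof}

\section{Related and future work}\label{sec:related}

Cut elimination has long been known to fail for unrestricted definitions \cite{SH92}, where a clause such as $p\df p\imp\bot$ makes the logic inconsistent. It also fails in the classical calculus for non-monotone inductive definitions of Van den Eede and Denecker \cite{VD26}. Under strict stratification it holds \cite{MDM00,GMN11}. Under weak stratification, Tiu \cite{Tiu12} proved a partial result giving head normal forms, and cut is admissible in the ground logics of \cite{Tiu12,GN25,Gu26}. Theorem~\ref{thm:cut} limits how far these results extend. It is independent of the inconsistency of weakly stratified \emph{inductive} definitions found in \cite{GN25,Gu26}, since we never use induction on $\logeq$.

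Our derivations use $\logeq$ only through the two equivalences of Figure~\ref{fig:logeq}. They therefore survive if these are treated as rewrite rules, as Baelde and Nadathur \cite{BN12} propose. The normalization theorem of \cite{BN12} is a different statement from cut admissibility: it concerns natural deduction, with substitutions suspended at case analyses.

The pattern of the paradox is Yablo's \cite{Ya93}, and is close to Visser's argument against descending hierarchies of truth predicates \cite{Vi89}. In those arguments a sentence refers to all later sentences at once. Here each relation refers only to the next, and the work lies in recovering reference to all later levels from simple types alone. Mendler \cite{Me91} showed that recursive type equations preserve strong normalization exactly when they satisfy a positivity condition. Theorem~\ref{thm:class} concerns an equation unrolled into infinitely many distinct types. Relations on recursive types of mixed variance do exist under admissibility conditions, as Pitts showed \cite{Pi96}, but the relation $\sim_\nt$ demands termination. Retractions between simple types are studied in \cite{dLPS92}. The limit $\U$ follows the construction used by Jaffar, Lassez and Lloyd \cite{JLL83} for negation as failure.

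Two cases of cut elimination are not settled here. First, our derivation in $\PF$ is not finitary, so it says nothing about eliminating cuts from finitary derivations in that theory. Second, we do not treat the pure calculus with inductive evaluation. There the assumptions of \eqref{eq:seqP} would put an inductive predicate on the left, where \IL{} could introduce $\logeq$ without a cut. It would also be of interest to extend Theorem~\ref{thm:class} to systems of several operators, and to operators that vary with the level.

\appendix

\section{Proof of the soundness lemma}\label{app:sound}

We use induction on the derivation. Truth is invariant under permutations of nominal constants. Fix a substitution $\delta$ that avoids the nominal constants of the conclusion and makes its assumptions true. Applying to $\delta$ a permutation that fixes the nominal constants of the conclusion changes no truth value in it. So we may assume that $\delta$ also avoids any given finite set of nominal constants.

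With this choice the structural and propositional rules, cut, $\forall\mathcal L$, $\exists\mathcal R$, \DR{} and \IR{} are immediate. In the $\nabla$ rules we let $\delta$ avoid $n$, so that $n\notin\supp(C\delta)$. For the axiom, $\pi$ fixes the constants of $\delta$, so $A[\pi]\delta=(A\delta)[\pi]$. Three cases remain.

\medskip\noindent\emph{The rules $\forall\mathcal R$ and $\exists\mathcal L$.} Let $C$ be the body of the quantifier, let $\vec n$ list $\supp(C)$, and let $t\in\U$. The nominal constants of the conclusion that are not in $\vec n$ do not occur in $C\delta$. By swapping them with fresh constants, we may assume that they do not occur in $t$ either, without changing the truth value of $(C\delta)[t/x]$. Extend $\delta$ by sending $y$ to the abstraction of $t$ over $\vec n$. The extension avoids the nominal constants of the premise, and sends $C[y\ \vec n/x]$ to $(C\delta)[t/x]$. The induction hypothesis now applies, with $t$ arbitrary for $\forall\mathcal R$ and with $t$ a witness for $\exists\mathcal L$.

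\medskip\noindent\emph{The rule \DL.} Let $A$ be the principal atom. Since $A\delta$ is true, $A\delta=H\rho$ for a clause $H\df B$ with $B\rho$ true. Choose $i$ so that $\delta$ and $\rho$ are represented in $\U_i$ and the equation holds there. Throughout $\delta$ and $\rho$, replace $c_i$ and the nominal constants of $\delta$ by distinct new eigenvariables. This gives substitutions $\theta$ and $\rho'$ with $\supp(\theta)=\emptyset$.

None of the replaced constants occurs in $A$ or $H$, so $A\theta=H\rho'$. As $H$ is a pattern containing every variable of its clause, the free variables of $\rho'$ occur in $A\theta$, and so lie in $\mathrm{range}(\theta)$. Hence $\Gamma\theta,B\rho'\vdash C\theta$ is a premise. The substitution $\sigma$ that restores the constants avoids the nominal constants of this premise, and satisfies $\theta\sigma=\delta$ and $\rho'\sigma=\rho$. By the induction hypothesis $C\delta$ is true.

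\medskip\noindent\emph{The rule \IL.} The first premise has no nominal constants. Its validity therefore says that the relation defined by $S$ is closed under the operator, at all arguments in $\U$. This relation contains the least fixed point, so $S\ \vec t\delta$ is true, and the second premise applies.

\medskip
For $\U^\circ$ and derivations without $\nabla$ or nominal constants the proof is the same, with nothing to permute. \qed

\end{document}
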